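# When the Narrow Teacher Is Missing: C-RASP in Transformers without Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent sample complexity bounds for Transformers assume that the target C-RASP program is implemented by a narrow teacher in the student's own architecture. We ask whether this teacher exists. We exhibit a seven-line program that no causal softmax Transformer without positional encodings or normalization implements. This holds at every depth and width, with real weights, exact arithmetic and arbitrarily small margin, and it persists under LayerNorm with any positive stabilizer. On inputs of length at most $T$, however, every program has a ternary teacher of constant width and depth $O(\log\log T)$, which makes the sample complexity bound unconditional. For teachers with bounded weights and polynomial margin, this size is optimal up to a factor $\log\log\log T$.

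## 1 Introduction

Expressivity results can be turned into learning guarantees. Building on Buzaglo et al. [2], Rizvi-Martel et al. [1] show that a random interpolating Transformer of depth $L$ and width $d$ learns a C-RASP program from $O(Ld/\varepsilon)$ samples, provided that a narrow teacher implements the program. Henry et al. [5] extend this approach to length generalization. The bound does not involve the input length, because C-RASP programs are known to compile into Transformers of constant size.

Each of the two compilers behind this fact uses a discontinuity. Yang and Chiang [3] use LayerNorm with stabilizer zero, and Yang et al. [4] round the activations. The architecture of [1] has neither, since it has no normalization and quantizes only the parameters. Does every program still have a teacher, and how large must that teacher be?

Earlier work points in both directions. Hahn [6] shows that one token has a vanishing effect on the output of a soft-attention model, but vanishing effects can suffice for exact recognition [7]. Transformers without normalization handle Dyck-1 [9] and, when unmasked, all semialgebraic counting properties [8]. With floating-point activations, normalization adds no expressive power [13]. Lower bounds for explicit tasks typically assume one layer [11] or limited precision [10]. With neither restriction, and with arbitrary positional encodings, some computable function is not realizable [12]. We know of no earlier result placing a C-RASP language outside the architecture of [1].

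Our contributions are the following. (i) We give a program of depth two that has no teacher of any size. (ii) We construct teachers of constant width and depth $O(\log\log T)$ for all programs, and so remove the teacher hypothesis from [1]. (iii) We prove a nearly matching lower bound on $Ld$, the quantity that governs the sample bound.

**Background: Counting the Outcomes of Comparisons.** A C-RASP program counts positions, compares counts, and may then count the positions at which a comparison held. Read a string over $\{\uparrow,\downarrow\}$ as a walk started at zero. Let LEAD be the set of walks that spend at least as many steps strictly above zero as strictly below. Algorithm 1 in Appendix A.2 defines LEAD.

## 2 Theoretical Contribution

**Problem Setup.** We use the architecture of [1]: softmax attention, ReLU MLPs and residual connections, with no normalization or positional encoding. As in [3], attention is causally masked and a BOS token is prepended. Activations are exact reals. A string $w$ is accepted when an affine score $F(w)$ of the last position is nonnegative. Appendix A.3 gives the details.

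**Definition 2.1 (Teacher).** A Transformer is a *teacher for a program $\mathcal P$ up to length $T$* if it agrees with $\mathcal P$ on all nonempty strings of length at most $T$. It has *margin exponent $K$* if also $|F(w)|\ge(|w|+1)^{-K}$ on these strings.

**Learning Algorithm.** Let $\mathcal Q$ be a set of $Q$ reals. Guess and Check (G&C) [17, 2] draws all parameters uniformly from $\mathcal Q$ until they fit a sample of $N$ i.i.d. strings labeled by $\mathcal P$. The risk $\mathcal L_{\mathcal D}$ is the probability of disagreeing with $\mathcal P$ under the data distribution $\mathcal D$.

Our main result is that a teacher for all lengths need not exist.

**Theorem 2.1 (No teacher).** For every finite set of Transformers with real weights, there are strings $w^+\in\mathrm{LEAD}$ and $w^-\notin\mathrm{LEAD}$ of equal length such that $\operatorname{sign}F(w^+)=\operatorname{sign}F(w^-)$ for every Transformer in the set. In particular, no Transformer recognizes LEAD. The same holds if the architecture may also apply arbitrary real-analytic maps position-wise.

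The last sentence covers GELU, SwiGLU, and LayerNorm or RMSNorm with a positive stabilizer. With stabilizer zero, LEAD is recognizable [3, Theorem 5.7]. So the singularity of LayerNorm strictly increases the set of recognizable languages.

At bounded length, a small amount of depth replaces that singularity.

**Theorem 2.2 (Teachers up to length $T$).** For every C-RASP program $\mathcal P$ there is a constant $C$ such that the following hold for all $T\ge16$.

1. $\mathcal P$ has a single-head teacher up to length $T$ with weights in $\{-1,0,1\}$, width $C$, depth at most $C\log\log T$ and margin exponent $C$.
2. Let $\{-1,0,1\}\subseteq\mathcal Q$, and take a single-head student with $d\ge C$ and $L\ge C\log\log T$. For any $\mathcal D$ on nonempty strings of length at most $T$, G&C achieves $\mathcal L_{\mathcal D}<\varepsilon$ with probability at least $1-\delta$ whenever
$$N\ge\frac1\varepsilon\Big(CLd\log Q+\log\frac1\delta\Big).$$

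**Theorem 2.3 (Near-optimality).** For all $K,M$ there is $c>0$ such that, for large $T$, every teacher for LEAD up to length $T$ with real weights in $[-M,M]$ and margin exponent $K$ satisfies
$$L(d+\log L)\ge c\log\log T.$$
In particular, $Ld=\Omega(\log\log T/\log\log\log T)$.

**Example 1 (Dyck-1 and LEAD).** Both programs have seven lines. If $h_t$ is the height of the walk, attention computes $y_t=h_t/(t+1)$, so a step at height $\pm1$ leaves a signal of size about $1/t$.

Dyck-1 asks only whether a violation occurred, so these unequal signal sizes are harmless. As in [9], the score $-|y_t|-\frac1{t+1}\sum_{j\le t}\mathrm{ReLU}(-y_j)$ works at all lengths.

LEAD must give early and late steps equal weight. Apply Theorem 2.1 to all $\mathcal Q$-quantized students of a given size. Under the uniform distribution on $\{w^+,w^-\}$, each has risk exactly $1/2$, and G&C never halts once both strings are sampled. If the depth may grow with $T$, Theorem 2.2 gives a student that learns LEAD from $O(\varepsilon^{-1}\log\log T)$ samples, for fixed $Q$ and $\delta$.

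## 3 Conclusion and Future Work

The teacher hypothesis of [1] fails for a simple program when the length is unbounded. Up to length $T$ it holds for every program, at the price of $O(\log\log T)$ layers. For LEAD, the least $Ld$ among teachers with bounded weights and a sufficiently large fixed margin exponent is $(\log\log T)^{1-o(1)}$.

Some questions remain. Theorem 2.3 loses a triple logarithm and assumes a margin. It bounds the size of teachers, and we prove no matching lower bound on the number of samples. Both of our lower bounds also use the absence of positional encodings.

## A Preliminaries

### A.1 Notation

Vectors are rows, logarithms are natural, and signs lie in $\{-1,0,1\}$. Both lower bounds use strings made of the three *blocks*
$$\beta_0=\ \uparrow\downarrow\downarrow\uparrow,\qquad\beta_{1}=\ \uparrow\downarrow\uparrow\downarrow,\qquad\beta_{-1}=\ \downarrow\uparrow\downarrow\uparrow.$$
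Each block contains each letter twice. A *history* is a finitely supported sequence $z\in\{-1,0,1\}^{\mathbb N}$. We have
$$\beta_{z_1}\cdots\beta_{z_s}\in\mathrm{LEAD}\iff z_1+\dots+z_s\ge0.\tag{1}$$
A *site* is one of the twelve pairs $\kappa=(\tau,r)$ of a block type $\tau$ and a slot $r\in\{1,2,3,4\}$. Its letter is $\sigma(\kappa)$.

### A.2 C-RASP

By [3, Theorem 4.3], every program is equivalent to a list of predicates $P_1,\dots,P_m$, with acceptance given by $P_m$ at the last position. Each $P_k$ is a letter test, the constant true, a negation or conjunction of earlier predicates, or a comparison
$$a_0+\sum_{1\le j<k}a_j\,\#[i\le t]\,P_j(i)\ \ge\ 0,\qquad a_j\in\mathbb Z.\tag{2}$$

**Algorithm 1: C-RASP program recognizing LEAD**

1. $C_\uparrow(t):=\#[i\le t]\ Q_\uparrow(i)$
2. $C_\downarrow(t):=\#[i\le t]\ Q_\downarrow(i)$
3. $A(t):=C_\uparrow(t)>C_\downarrow(t)$
4. $B(t):=C_\downarrow(t)>C_\uparrow(t)$
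5. $C_A(t):=\#[i\le t]\ A(i)$
6. $C_B(t):=\#[i\le t]\ B(i)$
7. $D(t):=C_A(t)\ge C_B(t)$

### A.3 Transformer Architecture

Tokens are embedded in $\mathbb R^d$, with BOS at position $0$. At position $t$, a head of dimension $d_k$ averages the vectors $x_jW_V$, $0\le j\le t$, with weights proportional to $\exp(\langle x_tW_Q,x_jW_K\rangle/\sqrt{d_k})$. The $d/d_k$ heads are concatenated, multiplied by $W_O$ and added to $x_t$. The layer then applies
$$x\mapsto x+\mathrm{ReLU}(xW_1+b_1)W_2+b_2.$$
We give the MLP $d$ hidden units. Theorem 2.1 allows any number.

For a head, define the entire function
$$E(x,y)=e^{\langle xW_Q,\,yW_K\rangle/\sqrt{d_k}}\,(1,\ yW_V).$$
On a block string, let $x_{j,r}$ be the input to the head at slot $r$ of block $j$. The output at $x=x_{s,r}$ is $U'/U_0$, where
$$(U_0,U')=U=\frac1s\Big[E(x,x_{\rm BOS})+\sum_{j<s}\sum_{r'=1}^4E(x,x_{j,r'})+\sum_{r'\le r}E(x,x_{s,r'})\Big].\tag{3}$$

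## B Theoretical Results

### B.1 Previous Results

We use the following form of the G&C lemma of [2].

**Lemma B.1.** Suppose a uniformly drawn student has risk zero with probability $\tilde p>0$. Then G&C returns a student of risk at least $\varepsilon$ with probability at most $e^{-\varepsilon N}/\tilde p$.

*Proof.* The interpolators almost surely have prior mass at least $\tilde p$. The interpolators of risk at least $\varepsilon$ have expected prior mass at most $(1-\varepsilon)^N$. ∎

### B.2 Novel Results

Both lower bounds restrict the inputs, layer by layer, until every ReLU has a fixed sign at each site. Layerwise restriction is also the strategy of [6] for hard attention and of [4] for C-RASP. Here we must in addition control signals that can be arbitrarily small.

#### B.2.1 No teacher at all lengths

Asymptotic expansions in the block index $s$ would miss a signal smaller than every power of $1/s$. We therefore use convergent factorial series [14], extended by harmonic numbers. For integers $s\ge1$, put
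$$e_0=1,\qquad e_a(s)=\frac1{s(s+1)\cdots(s+a-1)},\qquad H_s=\sum_{j<s}\frac1j.$$
In the next lemma, combinations may be infinite.

**Lemma B.2 (Positivity).**

1. $e_ae_{a'}$ is a nonnegative combination of the $e_n$ with $n\ge a+a'$.
2. For $a\ge2$, the tail $\sum_{j\ge s}e_a(j)H_j^b$ is a nonnegative combination of the $e_{a'}(s)H_s^{b'}$ with $a'\ge a-1$ and $b'\le b$.

*Proof.* For $0\le c\le n$,
$$\frac{e_n}{s+c}=e_{n+1}+(n-c)\frac{e_{n+1}}{s+c}.$$
Iterate this identity. The remainder tends to zero because $\prod_{i\ge n}\frac{i-c}{i+s}=0$. Applying the result successively for $c=0,\dots,a'-1$ proves part 1.

Telescoping gives $\sum_{j\ge s}e_a(j)=e_{a-1}(s)/(a-1)$. Write $H_j^b=H_s^b+\sum_{s\le i<j}(H_{i+1}^b-H_i^b)$ and use $e_{a-1}(i+1)=i\,e_a(i)$. This gives
$$(a-1)\sum_{j\ge s}e_a(j)H_j^b=e_{a-1}(s)H_s^b+\sum_{l=1}^b\binom bl\sum_{i\ge s}e_1(i)^{l-1}e_a(i)H_i^{b-l}.$$
Part 2 follows from part 1 by induction on $b$. ∎

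For integers $R\ge2$ and $B\ge0$, let $\mathcal A(R,B)$ consist of the series
$$f(s)=\sum_{a\ge0}\ \sum_{0\le b\le Ba}f_{ab}\,e_a(s)H_s^b\qquad(s\ge R)$$
with finite norm
$$\|f\|=|f_{00}|+\sup_{s\ge R}\sum_{a\ge1,\,b}|f_{ab}|\,(s/R)^{\frac34\min(a,2)}\,e_a(s)\,(3H_s)^b.$$
Order the pairs $(a,b)$ by increasing $a$, and then by decreasing $b$. This is a well-order.

**Lemma B.3.** $\mathcal A(R,B)$ is a Banach algebra under pointwise multiplication, with the following properties.

1. If all coefficients of $f$ before $(a,b)$ vanish, then
$$\Big|\frac{f(s)}{e_a(s)H_s^b}-f_{ab}\Big|\le\epsilon_{ab}(s)\|f\|,$$
where $\epsilon_{ab}(s)\to0$ does not depend on $f$. In particular, $|f(s)-f_{00}|=O(\|f\|H_s^B/s)$ for all $f$.
2. For $R'\ge R$, the norm of $f-f_{00}$ in $\mathcal A(R',B)$ is at most $(R/R')^{3/4}\|f\|$.
3. The map $\mathcal Cf(s)=\frac1s\sum_{R\le j<s}f(j)$ is bounded from $\mathcal A(R,B)$ to $\mathcal A(R,B+1)$ and preserves $f_{00}$.

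*Proof.* Each coefficient is a bounded functional, and the space of coefficient arrays is complete by Fatou's lemma. Lemma B.2(1) gives $\|fg\|\le\|f\|\|g\|$. Indeed, the product of two nonconstant terms receives weight $(s/R)^{3/2}$, while each factor has weight at least $(s/R)^{3/4}$. Part 2 is immediate.

**Leading terms.** For large $s$, let $s_0=\lceil\sqrt s\rceil$. Then $H_s\le3H_{s_0}$. For $a'\ge2a+2$,
$$\frac{e_{a'}(s)}{e_{a'}(s_0)}\le\prod_{i<2a+2}\frac{s_0+i}{s+i}=O_a(s^{-a-1}).$$
So the terms with $a'\ge2a+2$ total $O_a(\|f\|s^{-a-1})$. Each of the finitely many other terms after $(a,b)$ is $\|f\|\cdot o(e_aH^b)$. This proves part 1. It also shows that a function determines its coefficients.

**Averaging.** First, $\mathcal C1=1-Re_1$. Next, suppose $g$ has only terms with $a\ge2$. Then
$$\mathcal Cg=e_1\sum_{j\ge R}g(j)-e_1\sum_{j\ge s}g(j).$$
The first sum is a constant of size $O(\|g\|)$. Expand the second by Lemma B.2(2). After taking absolute values of the coefficients and replacing $H_s$ by $3H_s$, the series is at most
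$$\sum_{j\ge s}\sum_{a,b}|g_{ab}|e_a(j)(3H_j)^b\le\|g\|\sum_{j\ge s}(j/R)^{-3/2}=O(\|g\|s^{-1/2}).$$
Multiplication by $e_1$ makes this $O(\|g\|s^{-3/2})$ and returns each first index to at least its original value $a$. Hence $\|\mathcal Cg\|=O(\|g\|)$.

Finally, there are finitely many terms with $a=1$. Each satisfies
$$e_1(j)H_j^b=\frac{H_{j+1}^{b+1}-H_j^{b+1}}{b+1}+g(j)$$
with $g$ as in the previous case. So $\mathcal C(e_1H^b)=e_1(H_s^{b+1}-H_R^{b+1})/(b+1)+\mathcal Cg$ lies in $\mathcal A(R,B+1)$. ∎

For a history $u$ supported in $[1,R)$ and $\eta>0$, define the *cone*
$$\mathcal F(u,R,\eta)=\Big\{z:\ z_j=u_j\text{ for }j<R,\quad\sum_{j\ge R}|z_j|\,j^{-1/2}<\eta\Big\}.$$
If $v$ lies in this cone, then so does all of $\mathcal F(v,R',\eta')$ when $R'\ge R$ is large and $\eta'$ is small. We call this a *subcone*. Every cone contains histories of positive sum and histories of negative sum.

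**Definition B.1.** An activation is *regular* on $\mathcal F=\mathcal F(u,R,\eta)$ if there are constants $B,C$ and series $X^z_\kappa$, for $z\in\mathcal F$ and sites $\kappa$, with coordinates in $\mathcal A(R,B)$ and the following properties.

- (a) For $s\ge R$ beyond the support of $z$, the activation at slot $r$ of the last block of $\beta_{z_1}\cdots\beta_{z_{s-1}}\beta_\tau$ equals $X^z_{\tau,r}(s)$.
- (b) The constant term of $X^z_\kappa$ is a vector $c_{\sigma(\kappa)}$ that depends only on the letter.
- (c) If $z'\in\mathcal F$ is obtained from $z\in\mathcal F$ by placing one nonzero entry at an index $i$ beyond the support of $z$, then $\|X^{z'}_\kappa-X^z_\kappa\|\le C(\log i)^C/i$.

Summing (c) over the entries of $z$ shows that the $X^z_\kappa$ are uniformly bounded. Regularity passes to subcones.

**Lemma B.4 (Fixing a sign).** If a scalar activation is regular on a cone, there is a subcone $\mathcal F(v,R',\eta')$ on which $\operatorname{sign}X^z_\kappa(s)$, for $s\ge R'$, depends only on $\kappa$.

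*Proof.* Treat the sites in turn. If $X^z_\kappa=0$ for all $z$, there is nothing to do. Otherwise, let $(a,b)$ be the first index at which some $X^v_\kappa$ has a nonzero coefficient $\gamma$. All earlier coefficients vanish throughout the cone. By (c), the $(a,b)$ coefficient stays within $|\gamma|/2$ of $\gamma$ on $\mathcal F(v,R',\eta')$ when $\eta'$ is small. The norms are uniformly bounded, so Lemma B.3(1) gives $\operatorname{sign}X^z_\kappa(s)=\operatorname{sign}\gamma$ for all $s\ge R'$ once $R'$ is large. ∎

**Lemma B.5 (Closure).** Let $x$ be regular on a cone. Then each of the following is regular on some subcone: $\Phi(x)$, for $\Phi$ real-analytic near $c_\uparrow$ and $c_\downarrow$; $\mathrm{ReLU}(x)$; and the output of an attention head applied to $x$.

*Proof.* **Analytic maps.** By Lemma B.3(2), increasing $R$ makes all $\|X^z_\kappa-c_{\sigma(\kappa)}\|$ as small as we wish. The Taylor series of $\Phi$ then converges in the Banach algebra and defines a Lipschitz map there. This preserves (a)–(c).

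**ReLU.** Apply Lemma B.4 to each coordinate. At each site, ReLU then acts as the identity or as zero. The constant term becomes $\mathrm{ReLU}(c_\sigma)$ by continuity.

**Attention.** Write $E(x,y)=\sum E_{\alpha\alpha'}x^\alpha y^{\alpha'}$. For tuples of series $X,Y$, put
$$\mathcal K(X,Y)=\sum E_{\alpha\alpha'}X^\alpha\,\mathcal C(Y^{\alpha'}).$$
Since $E$ is entire, $\mathcal K$ is bounded and Lipschitz on bounded sets, with values in $\mathcal A(R,B+1)$. Its value at $s$ is $\frac1s\sum_{R\le j<s}E(X(s),Y(j))$.

Let $z|j$ be $z$ with its entries from index $j$ onward set to zero. Define
$$D^z(x)=\sum_{j\ge R}\sum_{r'=1}^4\Big[E\big(x,X^{z|j}_{z_j,r'}(j)\big)-E\big(x,X^z_{0,r'}(j)\big)\Big].$$
The terms beyond the support of $z$ vanish. With $X=X^z_{\tau,r}$, the quantity (3) is represented by
$$U^z_{\tau,r}=\sum_{r'=1}^4\mathcal K(X,X^z_{0,r'})+e_1\Big[D^z(X)+\sum_{r'\le r}E(X,X^z_{\tau,r'})+\sum_yE(X,y)\Big],$$
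where $y$ runs over the fixed activations at BOS and in the blocks before $R$. This gives (a). The constant term is $2E(c_\sigma,c_\uparrow)+2E(c_\sigma,c_\downarrow)$, which gives (b).

For (c), let $z'$ add an entry at $i$, and let $x$ range over a fixed complex polydisc. We bound the contribution of each $j$ to $D^{z'}(x)-D^z(x)$.

- For $j<i$, only the subtracted terms change. The series $X^{z'}_{0,r'}-X^z_{0,r'}$ has constant term zero. By Lemma B.3(1), the contribution is $O\big(\frac{(\log i)^C}{i}\cdot\frac{H_j^B}{j}\big)$.
- For $j=i$, pair the slots of $\beta_{z'_i}$ with slots of $\beta_0$ carrying the same letter. Paired activations have the same constant term, so the contribution is $O(H_i^B/i)$.
- For $j>i$, the contribution is zero.

Hence $|D^{z'}-D^z|=O((\log i)^{B+C+1}/i)$ on the polydisc. Since $D^u=0$, the entire functions $D^z$ are uniformly bounded on each polydisc. By Cauchy's estimates, both bounds carry over to arguments in bounded subsets of the algebra, and the $D^z$ are uniformly Lipschitz there. This proves (c) for $U$.

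The constant term of $U_0$ is positive, so the analytic case applies to $U'/U_0$. ∎

*Proof of Theorem 2.1.* The embeddings are regular on every cone. Lemma B.5, applied to each operation in turn, makes the score regular on a subcone. Lemma B.4 then fixes its sign at the site $(0,4)$. Repeat this for each Transformer in the set, passing to nested subcones.

In the last cone, choose histories $z^+$ and $z^-$ of positive and negative sum. Take their first $s$ blocks, with $s$ large and beyond both supports. By (1), these are the required strings $w^+$ and $w^-$. ∎

#### B.2.2 Teachers of depth $O(\log\log T)$

A comparison can be implemented by clipping with two ReLUs when its input has a known gap [16]. We use softmax to produce tiny, nearly position-independent clipping levels, and store truth values at those levels.

*Proof of Theorem 2.2.* Take the normal form of Appendix A.2. Let $A=8(1+\max\sum_{j\ge0}|a_j|)$, with the maximum over its comparisons. We work at any sufficiently large width $d$, but use only the first $d^*=O_{\mathcal P}(1)$ residual coordinates, value coordinates and hidden units.

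**Basic operations.** With ternary weights, $O(1)$ layers can copy, add, subtract or erase coordinates, or take their ReLU or minimum. This uses $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$. Uniform attention averages a coordinate over positions $0,\dots,t$.

Placing ones in the first $\lceil\sqrt d\rceil$ entries of one row of $W_Q$ and one row of $W_K$ gives the logit $\theta\,y_ty'_j$ for any two coordinates $y,y'$. Here $\theta=\lceil\sqrt d\rceil/\sqrt d\in[1,2]$.

The embedding holds the constant $1$, the letter indicators, the indicator $\iota_0$ of BOS, and an accumulator set to zero. Averaging $\iota_0$ gives $1/(t+1)$. Then
$$\iota_1=\mathrm{ReLU}\Big(\frac6{t+1}-2\Big)-4\iota_0$$
is the indicator of position $1$.

The network proceeds in identical rounds. A coordinate $g$ starts at $2$ and doubles after each round. Put $\rho=e^{-\theta g}<1/4$, and call a position $t$ *valid* for the round if $1\le t\le1/(A\rho)$.

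**Clipping levels.** Let $\omega_0=1-\iota_0$. For $1\le k\le m$, attend with query $kg$, key $2\iota_0+\iota_1$ and value $\iota_1$. The result is
$$\omega_k(0)=0,\qquad\omega_k(t)=\frac{\rho^k}{1+\rho^k+(t-1)\rho^{2k}}\quad(t\ge1).$$
At valid positions, $(1-2\rho)\rho^k\le\omega_k\le\rho^k$, and so $\omega_k$ decreases with $k$.

**Running the program.** We compute $\omega_k\mathbb 1[P_k]$ exactly at BOS and at all valid positions, by induction on $k$. Taking a minimum with $\omega_k$ moves an indicator or an earlier predicate to level $k$. At that level, true is $\omega_k$, negation is subtraction from $\omega_k$, and conjunction is the minimum.

Suppose $P_k$ is the comparison (2), and let $v(t)\in\mathbb Z$ be its left side. Let $y(t)$ be the average of
$$\omega_{k-1}\Big((2a_0+1)\iota_1+2\sum_{1\le j<k}a_j\mathbb 1[P_j]\Big).$$
At a valid position,
$$\Big|\frac{(t+1)y(t)}{\rho^{k-1}}-(2v(t)+1)\Big|\le2\rho t\Big(1+2\sum_{j\ge0}|a_j|\Big)\le\frac12.$$
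So $y<0$ if $v<0$, and $y\ge\rho^{k-1}/(4t)\ge\omega_k$ if $v\ge0$. Therefore $\min(\mathrm{ReLU}(y),\omega_k)=\omega_k\mathbb 1[P_k]$.

**Combining the rounds.** Define the gate
$$\gamma(t)=\mathrm{ReLU}\Big(\frac1{t+1}-2A\omega_1(t)\Big).$$
If $t\rho\ge1/A$, then $(t+1)\omega_1\ge\frac{t\rho}{1+\rho+t\rho^2}\ge\frac1{2A}$, so $\gamma=0$. If $4A(t+1)\rho\le1$, then $\gamma\ge2A\rho\ge\omega_m$.

Let $\pi$ be the value computed for $P_m$. Add
$$\min(\gamma,\mathrm{ReLU}(\pi))-\min(\gamma,\mathrm{ReLU}(\omega_m-\pi))$$
to the accumulator, and erase the scratch coordinates. Each round contributes either zero or a number of the correct sign.

Each round also squares $\rho$. For $t\le T$, the condition $4A(t+1)\rho\le1$ therefore holds within $O(\log\log T)$ rounds. In the first such round, $\rho\ge\min\{e^{-4},(4A(t+1))^{-2}\}$, and the contribution has magnitude at least $\rho^m/2\ge(t+1)^{-O(1)}$. Taking the accumulator as the score proves part 1.

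**Constraint count.** We count constraints as in [1, 2]. Fix the embeddings, the readout, the biases and the first $d^*$ rows of each of the six matrices in every layer to their values in the construction. In surplus layers, set these rows and biases to zero. All other rows are multiplied only by zero activations. Hence $\tilde p\ge Q^{-O(Ld)}$, and Lemma B.1 proves part 2. ∎

#### B.2.3 The size lower bound

The construction spends a new small constant on each range of lengths. We show that a much smaller network leaves some range without such a constant, and that it fails on this range.

Assume $K$ is an integer and put $k=2K+2$. Implicit constants depend only on $K$ and $M$. Suppose that $L(d+\log L)\le c\log\log T$, with $c$ sufficiently small and $T$ large.

**Choosing a scale.** Define the *limit* $c_\sigma$ of each activation at the letter $\sigma$ by running the network with (3) replaced by $2E(c_\sigma,c_\uparrow)+2E(c_\sigma,c_\downarrow)$. The ReLU inputs and the score have at most $2Ld+2$ limits. Choose $n$, with $\lambda:=\log n\in[\sqrt{\log T},\log T]$, so that each of these limits satisfies
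$$|c_\sigma|>n^{-1/4}\qquad\text{or}\qquad|c_\sigma|<n^{-k}.\tag{4}$$
This is possible because each limit excludes an interval of length $\log4k$ for $\log\lambda$, whose range has length $\frac12\log\log T$. By taking $c$ small, we may also assume that $(2Ld)^{C_0L}\le\lambda$ for any prescribed constant $C_0$. In particular, $Ld\le\lambda^{0.01}$.

**Size of constants.** All activations and limits lie in a cube on which coordinates and logits are at most $(2d)^{C_1L}$ in absolute value, where $C_1=C_1(M)$. Put $G=\lambda^L\exp((2d)^{C_1L})$. Then $U_0\ge1/G$. On the relevant convex domains, derivatives of order $O(1)$ of $E$ and of $U'/U_0$ are at most $G^{O(1)}$.

We treat each layer in $O(1)$ steps. Each step replaces a bound $G'\ge G$ on coefficients and error constants by $(G')^{O(1)}$. We call the resulting quantities *moderate*. They are at most $G^{2^{O(L)}}$, and hence, for large $C_0$, at most
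$$\Gamma:=\exp(\lambda^{0.1}).$$
We write $\tilde O$ for a bound with a moderate factor. On every block string, each activation in a block $s\le n$ satisfies
$$x=c_\sigma+\tilde O(1/s).\tag{5}$$
This follows by induction from (3), as in [6]. All maps have moderate Lipschitz constants, each block contains each letter twice, and $\sum_{j\le s}1/j\le\lambda+1$.

**Windows and expansions.** Let $\sqrt n\le R<S\le n/4$ be integers, and let $u$ be supported in $[1,R)$. The *window* $\mathcal W(u,R,S)$ consists of the histories that agree with $u$ before $R$, vanish after $S$, and have at most $2k(L+1)+1$ nonzero entries. For such a history $z$ and $s\in[R,S]$, a *monomial* is
$$\mu(z,s)=\frac{\log^{b_0}s}{s^{a_0}}\sum_{\substack{s>j_1>\dots>j_\nu\ge R\\ z_{j_i}=\tau_i}}\ \prod_{i=1}^\nu\frac{\log^{b_i}j_i}{j_i^{a_i}}.$$
Here $\nu\ge0$, each $\tau_i$ is $\pm1$, and all $a_i\ge1$ and $b_i\ge0$ are integers. The *weight* of $\mu$ is $a_0+\dots+a_\nu$. It has *level* $\ell$ if
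$$b_0+\dots+b_i\le\ell\,(a_0+\dots+a_i)\qquad\text{for every }i\le\nu.$$
An *expansion* of level $\ell\le L$ is a formal linear combination, with moderate coefficients, of monomials of level $\ell$ and weight at most $k$. There are $(2L)^{O(1)}$ such monomials.

An activation is *expandable* on the window if there are expansions $P_\kappa$ such that its value at slot $r$ of block $s$ is
$$c_\sigma+P_{z_s,r}(z,s)+\tilde O(n^{-k/2}).$$
Monomials of weight between $k+1$ and $O(1)$ can be moved into this error term.

Expandability passes to any subwindow $\mathcal W(u',R',S')\subseteq\mathcal W(u,R,S)$ with $[R',S']\subseteq[R,S]$. To see this, split each tuple at $R'$. The indices below $R'$ contribute a fixed moderate factor, and the remaining indices keep the level.

**Lemma B.6 (Attention).** If the input of a head is expandable at level $\ell<L$, then its output is expandable at level $\ell+1$ on the same window.

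*Proof.* **Products.** Multiply two monomials by merging their tuples and adding the exponents at equal indices. This is the quasi-shuffle product [15]. It gives $O(1)$ monomials, with the weights added and the level preserved. By (5) and Taylor's formula of order $k$, smooth maps with moderate derivatives therefore preserve expandability and level.

**Averages.** Let $\mu$ be a monomial of level $\ell$. For $\tau=\pm1$, the average $\frac1s\sum_{R\le t<s,\ z_t=\tau}\mu(z,t)$ is itself a monomial of level $\ell$.

For the average over all $t\in[R,s)$, put $f(t)=t^{-a_0}\log^{b_0}t$. The Euler–Maclaurin formula gives
$$\sum_{j\le t<s}f(t)=I(s)-I(j)+\tilde O(j^{-k}),$$
where $I$ is a moderate combination of the functions $t^{-a}\log^bt$ with $a_0-1\le a\le O(1)$ and $b\le b_0+1$. The sum over $t$ thus contributes $I(s)-I(j_1)-f(j_1)$ if $\nu\ge1$, and $I(s)-I(R)$ if $\nu=0$.

After division by $s$, each term is a multiple of a monomial. Apart from a possible new initial pair $(a_0,b_0)=(1,0)$, the partial sums of the $a_i$ do not decrease, and those of the $b_i$ increase by at most one. So the level is $\ell+1$.

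**The head.** Expand $E(x,y)=\sum_{|\alpha|\le k}(x-c_\sigma)^\alpha E_\alpha(y)+\tilde O(s^{-k})$, and put
$$Y_j=\sum_{r'=1}^4E_\alpha(x_{j,r'})-2E_\alpha(c_\uparrow)-2E_\alpha(c_\downarrow).$$
By (5), $\sum_{j<R}Y_j$ is a fixed moderate vector. For $j\ge R$, we have $Y_j=P_{z_j}(z,j)+\tilde O(n^{-k/2})$ for three expansions $P_{-1},P_0,P_1$. Write
$$P_{z_j}=P_0+\sum_{\tau=\pm1}\mathbb 1[z_j=\tau]\,(P_\tau-P_0)$$
and apply the two averaging rules. The subtracted constants contribute a multiple of $1-1/s$. BOS and the current block contribute $1/s$ times a constant plus an expansion, within the allowed error. Hence $U$ is expandable, and the product rule handles $U'/U_0$. ∎

**Lemma B.7 (Fixing many signs).** Consider $O(d)$ expansions on $\mathcal W(u,R,S)$, where $\log(S/R)\ge\sqrt\lambda$ and $u$ has at most $2kL$ nonzero entries. There is a subwindow $\mathcal W(u',R',S')$ on which each expansion has constant sign, with
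$$\log(S'/R')\ge\frac{\log(S/R)}{O(Ld)}.$$
The history $u'$ extends $u$ by $2k$ nonzero entries of sum zero.

*Proof.* We use two facts about a variable $\xi\in[1,\lambda]$. The *height* of a polynomial is its largest absolute coefficient.

(i) A polynomial $q$ of degree at most $kL$ and height $h$ satisfies $|q(\xi)|\ge h/\Gamma$ outside $kL$ intervals of length $2$. Indeed, for a root $\zeta$, the inequality $|\xi-\zeta|\ge1$ implies $|\xi-\zeta|\ge\max(1,|\zeta|)/(1+\lambda)$. Also, $h$ is at most $2^{kL}\prod_\zeta\max(1,|\zeta|)$ times the absolute leading coefficient.

(ii) Let $h_0,\dots,h_k\ge0$ not all vanish. Outside $O(1)$ intervals of length $2\Delta$, the largest of the numbers $h_ae^{-a\xi}$ exceeds each of the others by a factor at least $e^\Delta$. The intervals are centered at the pairwise crossing points.

Now let $f(t)=\sum_{a=0}^kt^{-a}q_a(\log t)$, where $q_a$ has degree at most $kL$ and height $h_a$. Taking $\Delta=\lambda^{0.2}$, the two facts give
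$$|f(t)|\ge\frac1{2\Gamma}\max_ah_at^{-a}\tag{6}$$
whenever $\log t$ avoids $O(L)$ intervals of length at most $2\lambda^{0.2}$.

**Extending the prefix.** Let $P$ be one of the expansions that is not formally zero. Define the *size* of a term $\gamma\mu$ as $|\gamma|R^{-(a_1+\dots+a_\nu)}$. Let $N_a$ be the largest size among the terms with $a_0=a$, or zero if there are none.

Form $u'$ by placing alternating entries $+1,-1$ at indices $p_1<\dots<p_{2k}$, to be chosen with
$$\log(p_i/R)\in\big[(i-1)\lambda^{1/4},\ i\lambda^{1/4}\big).$$
For $s>p_{2k}$ we have $P(u',s)=\sum_as^{-a}q_a(\log s)$. The coefficients of $q_a$ are polynomials in the formal variables $1/p_i$ and $\log p_i$.

Take a term $\gamma\mu$ of size $N_a>0$. Its sign pattern occurs among the alternating entries, since $\nu<k$. Fix one occurrence. The resulting product of formal variables determines the indices used, because every $a_i\ge1$. Together with $(a_0,b_0)$, it therefore determines $\mu$. So this product has coefficient exactly $\gamma$ in the $b_0$-th coefficient of $q_a$.

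Substitute $p_1,p_2,\dots$ one at a time, following the coefficient of the part of this product not yet substituted. At step $i$, the new coefficient is $f(p_i)$, where $f$ is as in (6) and has the previous coefficient among its own. Choose $p_i$ so that (6) holds for all $O(d)$ pairs $(P,a)$. There are $O(Ld)$ excluded intervals, of total length $O(\lambda^{0.21})$, so an integer choice exists. At the end, every $q_a$ has height at least
$$N_a\,(2\Gamma)^{-2k}e^{-2k^2\lambda^{1/4}}\ge N_ae^{-\lambda^{0.3}}.$$

**Choosing the subwindow.** Start from the upper half of $[\log R,\log S]$. For every $P$, remove the intervals given by (i) for the $q_a$, and those given by (ii) for the $N_a$ with $\Delta=\lambda^{0.4}$. These are $O(Ld)$ intervals, of total length $O(\lambda^{0.41})$. What remains contains an interval $[\log R',\log S']$ of the required length.

Let $z\in\mathcal W(u',R',S')$ and $s\in[R',S']$. The same index $a$ maximizes $N_as^{-a}$ for all these $s$. The terms with $a_0\ne a$ total at most $\Gamma e^{-\lambda^{0.4}}N_as^{-a}$. Among the terms with $a_0=a$, the tuples containing an index at least $R'$ total at most $\Gamma(R/R')N_as^{-a}$, and $R/R'\le e^{-\sqrt\lambda/2}$. Therefore
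$$|s^aP(z,s)-q_a(\log s)|\le2\Gamma e^{-\lambda^{0.4}}N_a<\Gamma^{-1}e^{-\lambda^{0.3}}N_a\le|q_a(\log s)|.$$
The polynomial $q_a$ has no zero on $[\log R',\log S']$, so $P$ has constant sign. ∎

*Proof of Theorem 2.3.* Start with $\mathcal W(0,\lceil\sqrt n\rceil,\lfloor n/4\rfloor)$, on which the embeddings are expandable at level $0$. In each layer, Lemma B.6 handles attention. For a ReLU input at a given site, (4) leaves two cases.

- If $|c_\sigma|>n^{-1/4}$, then by (5) the input has the sign of $c_\sigma$ throughout the window. The ReLU acts as the identity or as zero.
- If $|c_\sigma|<n^{-k}$, then both $c_\sigma$ and $\mathrm{ReLU}(c_\sigma)$ fit within the error term. Apply Lemma B.7 once to all such expansions $P_\kappa$ in the layer. Since ReLU is $1$-Lipschitz, its output on the subwindow is $P_\kappa$ or $0$ up to $\tilde O(n^{-k/2})$.

In both cases the output is expandable. Treat the score in the same way. This uses Lemma B.7 at most $L+1$ times. Its hypothesis holds each time, because for large $C_0$,
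$$\log(S/R)\ge\frac{\lambda}{3\cdot O(Ld)^{L+1}}\ge\sqrt\lambda.$$

On the final window $\mathcal W(u,R,S)$, the score at the site $(0,4)$ is therefore either always at least $-\Gamma n^{-K-1}$ or always at most $\Gamma n^{-K-1}$.

The entries of $u$ sum to zero. Put $+1$ or $-1$ at index $R$, and stop after block $R+1$. By (1), exactly one of the two resulting strings lies in LEAD, and both have length at most $n\le T$. A teacher with margin exponent $K$ gives one of them a score at least $(n+1)^{-K}$ and the other a score at most $-(n+1)^{-K}$. Since $\Gamma=n^{o(1)}$, this is a contradiction. ∎
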